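\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\textbf{A Direct Proof of Asymptotic Optimality of Model Averaging
for Generalized Linear Models with Missing Covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Zheng and Liu (2017) that model averaging
is asymptotically optimal in Kullback--Leibler loss for generalized linear
models whose covariates are missing completely at random. We prove the theorem
under its original conditions in a few lines. The weight choice criterion
differs from the loss by an affine function of the weights, so the excess loss
is controlled by one scalar per candidate model. Chebyshev's inequality and
one application of the mean value theorem finish the proof.

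\medskip\noindent
Key Words: Model averaging, missing covariates, Kullback--Leibler loss,
asymptotic optimality.
\end{abstract}

\section{Introduction}

The aim of this paper is a simpler proof of the optimality theorem of Zheng
and Liu (2017) for generalized linear models (GLMs) with missing covariates.
Their estimator averages a complete-case (CC) fit with fits that use fewer
covariates and more observations. The theorem says that the selected weights
attain, to first order, the smallest Kullback--Leibler (KL) loss among all
such averages.

The method combines the treatment of missing covariates in Zhang (2013) with
the GLM weight criterion of Zhang, Yu, Zou and Liang (2016). The proof of Zheng
and Liu passes through a third function of the weights, the loss at the
pseudo-true parameters. It shows that the realized loss and the centered
criterion each approximate this function with uniformly small relative error,
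and then appeals to the proof of Theorem~$1'$ of Wan, Zhang and Zou (2010).
Yuan, Wu and Fang (2022) argue in the same way for fragmentary data. For
general losses, Yu, Zhang and Liang (2024) and Yu, Li and Zhang (2026) also
work with a pseudo-true loss, under other criteria and conditions.

A second line of work compares the criterion with the loss directly. For
squared error, see Li (1987) and Hansen (2007), as well as Peng (2025), who
derives asymptotic optimality from oracle inequalities. The observation that
the noise enters linearly in the weights, and so need only be bounded at the
vertices of the simplex, is standard in convex aggregation (Juditsky and
Nemirovski, 2000; Rigollet, 2012). The closest result to our argument is in
Rigollet (2012, Section~3.3). It bounds the excess KL loss in exponential
families when the candidates are nonrandom and the variance function is
bounded. It does not cover the present theorem, in which the candidates and
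the weights are fitted to the same responses.

We borrow that observation and apply it to the fitted candidates, for each
realization of the data. The nonlinear part of the likelihood then cancels
exactly. The pseudo-true loss is needed only to show that one number, the loss
at the selected weights, is large. This removes both uniform ratio
approximations and the reduction taken from Wan et al.\ (2010). A second
moment bound replaces the appeal to the central limit theorem. Two elementary
estimates, a splitting of the noise term and a mean value bound, are shared
with the proof of Zheng and Liu and are derived again here. No result from the
papers above is used in the proof.

Sections 2 and 3 recall the estimator and the criterion. Section 4 states the
theorem and a corollary of its proof, and Section 5 concludes. The proofs are
in the appendix.

\section{Model framework and model averaging process}

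The setting is that of Zheng and Liu (2017). The responses $y_1,\ldots,y_n$
are independent, with densities
\begin{equation}
f(y_i|\theta_{0i},\phi)
=\exp\left\{\frac{y_i\theta_{0i}-b(\theta_{0i})}{\phi}+c(y_i,\phi)\right\},
\label{dgp}
\end{equation}
where $b$, $c$ and $\phi>0$ are known. The vector
$\theta_0=(\theta_{01},\ldots,\theta_{0n})^T$ need not be linear in the
covariates. Write $y=(y_1,\ldots,y_n)^T$, $\mu=Ey$, $\epsilon=y-\mu$ and
$\overline{\sigma}^2=\max_i\operatorname{var}(\epsilon_i)$.

Let $\tilde X$ be the $n\times K$ covariate matrix with zeros in the missing
positions. The covariates and the pattern of missing values are treated as
nonrandom. For a coefficient vector $\beta\in\mathbb{R}^K$, put
\[
\theta(\beta)=\tilde X\beta,\qquad
B(\beta)=\sum_{i=1}^n b\{\theta_i(\beta)\},\qquad
B_0=\sum_{i=1}^n b(\theta_{0i}).
\]

There are $S$ candidate models, and both $S$ and $K$ are fixed. Model 1 uses
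all covariates and the $n_1$ complete cases. Each of the others uses a group
of covariates with a common missing pattern, together with all cases for which
that group is observed. Let $k_s\le K$ be the number of covariates in model
$s$, and let $\hat\beta_{(s)}\in\mathbb{R}^K$ be its maximum likelihood
estimator, padded with zeros. The model averaging estimator is
\[
\hat\beta(w)=\sum_{s=1}^S w_s\hat\beta_{(s)},\qquad
w\in\mathscr{W}=\Big\{w\in[0,1]^S:\sum_{s=1}^S w_s=1\Big\}.
\]

\section{Weight Choice}

With $k=(k_1,\ldots,k_S)^T$ and a tuning parameter $\lambda_n$, the criterion
of Zheng and Liu is
\begin{equation}
\mathscr{G}(w)=2\phi^{-1}\big[B\{\hat\beta(w)\}-y^T\tilde X\hat\beta(w)\big]
+\lambda_n w^Tk.
\label{crit}
\end{equation}
Twice the KL divergence between the true distribution \eqref{dgp} and the
distribution with canonical parameter $\theta(\beta)$ equals
\begin{equation}
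L(\beta)=2\phi^{-1}\big\{B(\beta)-\mu^T\tilde X\beta-B_0+\mu^T\theta_0\big\}
\ge0,
\label{loss}
\end{equation}
and the KL loss of the weight vector $w$ is $KL(w)=L\{\hat\beta(w)\}$. The
selected weight vector is any minimizer of the criterion:
\begin{equation}
\hat w\in\operatorname*{argmin}_{w\in\mathscr{W}}\mathscr{G}(w).
\label{what}
\end{equation}

\section{Asymptotic Optimality}

Denote by $\beta^*_{(s)}$ the pseudo-true parameter of model $s$, that is, the
nonrandom minimizer of the KL divergence for that model, padded with zeros.
Put
\[
\beta^*(w)=\sum_{s=1}^S w_s\beta^*_{(s)},\qquad
\xi_n=\inf_{w\in\mathscr{W}}L\{\beta^*(w)\}.
\]
The theorem of Zheng and Liu takes as a hypothesis that
\begin{equation}
\hat\beta_{(s)}-\beta^*_{(s)}=O_p(n^{-1/2}),\qquad s=1,\ldots,S.
\label{rate}
\end{equation}
This is the usual rate for misspecified likelihoods (White, 1982) when $n_1/n$
is bounded away from zero. Their other conditions are as follows.
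\begin{description}
\item[Condition (C.1)] $\|\tilde X^T\mu\|=O(n)$ and
$\|\tilde X^T\epsilon\|=O_p(n^{1/2})$. Moreover,
$\|\nabla B(\tilde\beta)\|=O_p(n)$ uniformly over $w\in\mathscr{W}$ and over
$\tilde\beta$ on the segment joining $\hat\beta(w)$ to $\beta^*(w)$.
\item[Condition (C.2)]
$\max_s n^{-1}\overline{\sigma}^2\|\theta(\beta^*_{(s)})\|^2=O(1)$.
\item[Condition (C.3)] $n\xi_n^{-2}=o(1)$.
\end{description}
Condition (C.1) presupposes that $B$ is finite and differentiable along these
segments.

\begin{theorem}[Zheng and Liu, 2017]
Assume \eqref{rate}, Conditions (C.1)--(C.3) and $n^{-1/2}\lambda_n=O(1)$.
Then, as $n\to\infty$,
\begin{equation}
\frac{KL(\hat w)}{\inf_{w\in\mathscr{W}}KL(w)}\to1
\quad\text{in probability.}
\label{opt}
\end{equation}
\end{theorem}

The proof, given in the appendix, shows that the excess loss is
$O_p(n^{1/2})$ while the loss itself is of larger order. The first of these
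facts does not need the full rate \eqref{rate}, which matters when complete
cases are scarce.

\begin{corollary}
In the hypotheses of Theorem 1, replace \eqref{rate} by
$\max_s\|\hat\beta_{(s)}-\beta^*_{(s)}\|=O_p(\delta_n)$, where $\delta_n=O(1)$
and $n\delta_n=o(\xi_n)$. Then the ratio in \eqref{opt} is
$1+O_p(n^{1/2}/\xi_n)$.
\end{corollary}

A condition of the form $n\delta_n=o(\xi_n)$ also appears in Yu et al.\ (2024,
Assumption~4). The point of the corollary is that $\delta_n$ does not enter
the conclusion. For example, if $\xi_n$ is of order $n$ and
$\delta_n=n_1^{-1/2}$, the ratio is $1+O_p(n^{-1/2})$ however slowly
$n_1\to\infty$.

\section{Concluding Remarks}

We have obtained the optimality theorem of Zheng and Liu from an exact
identity and two elementary estimates. The argument does not depend on how the
candidates are fitted or on how the missing entries are filled. With $n$,
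$\tilde X$ and $y$ replaced by their complete-case counterparts, it therefore
also proves Theorem~3.1 of Yuan et al.\ (2022). It does depend on averaging on
the scale of the canonical parameter. For a noncanonical link, the difference
between the criterion and the loss is in general not affine in the weights.

\section{Appendix}

\begin{proof}[Proof of Theorem 1]
Let $a=(a_1,\ldots,a_S)^T$, where
$a_s=\lambda_nk_s-2\phi^{-1}\epsilon^T\tilde X\hat\beta_{(s)}$. By
\eqref{crit} and \eqref{loss},
\[
\mathscr{G}(w)=KL(w)+w^Ta+2\phi^{-1}(B_0-\mu^T\theta_0).
\]
So \eqref{what} gives $KL(\hat w)-KL(w)\le w^Ta-\hat w^Ta$ for every
$w\in\mathscr{W}$, and hence
\begin{equation}
0\le KL(\hat w)-\inf_{w\in\mathscr{W}}KL(w)\le2\max_s|a_s|.
\tag{A.1}
\end{equation}

To bound $a_s$, write
\begin{equation}
\epsilon^T\tilde X\hat\beta_{(s)}
=\epsilon^T\theta(\beta^*_{(s)})
+(\tilde X^T\epsilon)^T(\hat\beta_{(s)}-\beta^*_{(s)}).
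\tag{A.2}
\end{equation}
The first term has mean zero and variance at most
$\overline{\sigma}^2\|\theta(\beta^*_{(s)})\|^2$, so it is $O_p(n^{1/2})$ by
(C.2) and Chebyshev's inequality. The second is $O_p(1)$ by (C.1) and
\eqref{rate}. As $\lambda_nk_s=O(n^{1/2})$ and $S$ is fixed,
$\max_s|a_s|=O_p(n^{1/2})$.

By the mean value theorem, for some $\tilde\beta$ between $\hat\beta(\hat w)$
and $\beta^*(\hat w)$,
\begin{equation}
KL(\hat w)=L\{\beta^*(\hat w)\}
+2\phi^{-1}\{\nabla B(\tilde\beta)-\tilde X^T\mu\}^T
\sum_{s=1}^S\hat w_s(\hat\beta_{(s)}-\beta^*_{(s)}).
\tag{A.3}
\end{equation}
The first term is at least $\xi_n$. The second is $O_p(n^{1/2})$ by (C.1) and
\eqref{rate}, and hence $o_p(\xi_n)$ by (C.3). Thus
$KL(\hat w)\ge\xi_n/2>0$ with probability tending to one. On that event,
dividing (A.1) by $KL(\hat w)$ gives
\[
0\le1-\frac{\inf_{w\in\mathscr{W}}KL(w)}{KL(\hat w)}
\le\frac{4\max_s|a_s|}{\xi_n}=O_p(n^{1/2}/\xi_n)=o_p(1).
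\]
Taking the reciprocal of the ratio proves \eqref{opt}.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The second term of (A.2) is now $O_p(n^{1/2}\delta_n)$, which is
$O_p(n^{1/2})$. The second term of (A.3) is $O_p(n\delta_n)=o_p(\xi_n)$. The
last display therefore holds unchanged.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}

\item Hansen, B. E. (2007). Least squares model averaging.
\emph{Econometrica}, 75, 1175--1189.

\item Juditsky, A., \& Nemirovski, A. (2000). Functional aggregation for
nonparametric regression. \emph{The Annals of Statistics}, 28, 681--712.

\item Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$,
cross-validation and generalized cross-validation: Discrete index set.
\emph{The Annals of Statistics}, 15, 958--975.

\item Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis
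and all-subset combination. arXiv:2505.02637.

\item Rigollet, P. (2012). Kullback--Leibler aggregation and misspecified
generalized linear models. \emph{The Annals of Statistics}, 40, 639--665.

\item Wan, A. T. K., Zhang, X., \& Zou, G. (2010). Least squares model
averaging by Mallows criterion. \emph{Journal of Econometrics}, 156, 277--283.

\item White, H. (1982). Maximum likelihood estimation of misspecified models.
\emph{Econometrica}, 50, 1--25.

\item Yu, D., Li, W., \& Zhang, X. (2026). Optimal model averaging for
high-dimensional models and scaling law. arXiv:2612.20667.

\item Yu, D., Zhang, X., \& Liang, H. (2024). Unified optimal model averaging
with a general loss function based on cross-validation. arXiv:2412.09804.

\item Yuan, C., Wu, Y., \& Fang, F. (2022). Model averaging for generalized
linear models in fragmentary data prediction. arXiv:2202.01947.

\item Zhang, X. (2013). Model averaging with covariates that are missing
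completely at random. \emph{Economics Letters}, 121, 360--363.

\item Zhang, X., Yu, D., Zou, G., \& Liang, H. (2016). Optimal model averaging
estimation for generalized linear models and generalized linear mixed-effects
models. \emph{Journal of the American Statistical Association}, 111,
1775--1790.

\item Zheng, M., \& Liu, Q. (2017). Model averaging for generalized linear
model with covariates that are missing completely at random. arXiv:1710.09170.

\end{list}

\end{document}
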